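# Admissible and positive-part improvements on the uniform-prior Bayes estimator of normal means restricted to a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation under quadratic loss of a $p$-variate normal mean with identity covariance, where the mean lies in a closed convex cone $P\ne\mathbb R^p$ with nonempty interior. For $p\ge3$ and polyhedral cones with linearly independent constraints, Tsukuma and Kubokawa improved on the uniform-prior generalized Bayes estimator by a James–Stein type rule, which is itself inadmissible. For every $p\ge3$ and every such $P$, polyhedral or not, we give an explicit prior whose generalized Bayes estimator is admissible, is minimax, and has strictly smaller risk than the uniform-prior estimator throughout $P$. The prior is a harmonic density with a distant pole, plus a measure on the boundary.

We also examine their conjecture that the James–Stein type rule with constant $a$ is dominated by its positive part. This holds on every such cone if $p\ge3$ and $a\ge p+1/2$, or if $p\ge40$ and $a\ge p-2$. In general it is false: for each $\varepsilon>0$ it fails on a simplicial cone of some dimension $p$, for some $a\in((1-\varepsilon)p,p-2)$.

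*AMS subject classification:* primary 62C15, 62F30; secondary 62C10, 62C20

*Keywords:* Admissibility; Convex cone; Generalized Bayes estimator; Harmonic prior; Minimaxity; Order restriction; Positive-part estimator

## 1. Introduction

When a normal mean is known to lie in a convex set, a natural estimator is the posterior mean under the uniform prior on that set. Katz [8] proved it admissible and minimax on a half-line, and Hartigan [7] showed that its risk never exceeds that of the unrestricted estimator. Tsukuma and Kubokawa [16] established its Stein phenomenon on polyhedral cones. Later work extended minimaxity to a wide class of invariant problems (Marchand and Strawderman [10]) and studied shrinkage in elliptically contoured models (Tsukuma [15]). For shrinkage of the restricted maximum likelihood estimator, see [9,13].

The theory of Brown [3], recently supplemented by Roshka [12], tests whether a given generalized Bayes estimator is admissible. It does not exhibit an admissible improvement on an inadmissible one, which is generally difficult [11, Remark 2.1]. Without restrictions, Stein's harmonic prior [14] gives such an improvement. To our knowledge, no explicit counterpart has been available for general cones.

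Let $X\sim\mathcal N_p(\theta,I_p)$, and evaluate an estimator $\delta$ by $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$. We assume throughout that

(P) $\theta\in P$, where $P\ne\mathbb R^p$ is a closed convex cone with nonempty interior.

After a translation, this covers all the restrictions in [16], including the positive orthant and the simple, tree and umbrella orders. It also covers cones with more than $p$ facets, circular cones and the cone of positive semi-definite matrices. With $\phi$ the standard normal density, put

$$
\delta^{\rm GB}(x)=\frac{\int_P\xi\,\phi(\xi-x)\,d\xi}{\int_P\phi(\xi-x)\,d\xi},\qquad
\delta^{\rm SH}=\Big(1-\frac a{\|\delta^{\rm GB}\|^2}\Big)\delta^{\rm GB},\qquad
\delta^{\rm PP}=\Big(1-\frac a{\|\delta^{\rm GB}\|^2}\Big)_+\delta^{\rm GB}.
$$

The main result of [16], Theorem 3.1 there, says that $\delta^{\rm SH}$ dominates $\delta^{\rm GB}$ for $0<a\le2(p-2)$ when $P$ is defined by linearly independent inequalities. But $\delta^{\rm SH}$ lies outside $P$ whenever $\|\delta^{\rm GB}\|^2<a$, so it is inadmissible. Can $\delta^{\rm GB}$ be improved by an explicit admissible estimator? And does $\delta^{\rm PP}$ improve on $\delta^{\rm SH}$, as conjectured in [16, Remark 3.3]?

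Section 2 collects the identities needed for both questions. Sections 3 and 4 answer the first for all $p\ge3$. Choose any $v\in P$ with

$$
d:=\operatorname{dist}(v,\partial P)\ge100\,p^{5/2}. \tag{1.1}
$$

Let $dA$ be surface measure on $\partial P$, and let $n(\xi)$ be the inward unit normal, which exists almost everywhere. Define

$$
\pi_v(d\xi)=\frac{1_P(\xi)}{\|\xi+v\|^{p-2}}\,d\xi+(p-2)\frac{v^tn(\xi)}{\|\xi+v\|^{p}}\,dA(\xi), \tag{1.2}
$$

and denote the corresponding posterior mean by $\delta^v$. We prove that $\delta^v$ is admissible and minimax, and that

$$
R(\theta,\delta^v)<R(\theta,\delta^{\rm GB})\quad\text{for all }\theta\in P.
$$

The boundary term in (1.2) is the key to the proof. Within the posterior expectation, it replaces the harmonic density by its tangent plane evaluated at $x$. This gives a favorable sign to the leading boundary contribution to the risk.

Section 5 treats the second question. We prove that $\delta^{\rm PP}$ dominates $\delta^{\rm SH}$ if $p\ge3$ and $a\ge p+1/2$, or if $p\ge40$ and $a\ge p-2$. We then disprove the general conjecture within the class of cones of [16], with $a/p$ arbitrarily close to one. Two lemmas for the counterexample are proved in Appendix A.

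These results have two limitations. The constant in (1.1) is large and not optimized, so the gain of $\delta^v$ may be small, and we do not claim that $\delta^v$ dominates $\delta^{\rm SH}$. Also, the positive-part question for $a=p-2$ remains open on general cones when $3\le p\le39$.

## 2. Posterior identities

We use three standard facts, in which $G$ denotes a standard normal vector. In the first two, $\xi$ has density proportional to $\phi$ times a log-concave function.

* **(F1)** (Brascamp and Lieb [2]) $\operatorname{Var}F(\xi)\le E\|\nabla F(\xi)\|^2$ for smooth $F$.
* **(F2)** (Hargé [6]) $E\Psi(\xi-E\xi)\le E\Psi(G)$ for convex $\Psi$.
* **(F3)** (Gaussian isoperimetry [1]) A convex set $K$ of standard Gaussian measure $m$ satisfies $\int_{\partial K}\phi\,dA\ge\sqrt{2/\pi}\min(m,1-m)$.

Let $m(x)=\int_P\phi(\xi-x)\,d\xi$. Write $\langle\cdot\rangle$ for expectation under the posterior density $1_P(\xi)\phi(\xi-x)/m(x)$. Unless otherwise indicated, Cov, Var and sd refer to this density. Put

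$$
\delta=\delta^{\rm GB}(x),\quad g=\delta-x,\quad \Sigma=\operatorname{Cov}(\xi),\quad T=\|\delta\|^2,\quad \sigma=\delta^t\Sigma\delta/T,
$$

$$
Y=\xi-\delta,\qquad Z=\xi-x=Y+g,\qquad U=Y^tZ.
$$

Here $T>0$ because $\delta$ is interior to $P$. The Jacobian matrix of $\delta$ is $\Sigma$, and $0\prec\Sigma\preceq I_p$ by (F1). Thus $\nabla T=2\Sigma\delta\ne0$, and the level sets of $T$ are null.

Define $d\beta=\phi(\xi-x)\,dA/m(x)$ on $\partial P$, and let $S=\beta(\partial P)$. For a smooth vector field $V$ on $P$ which, together with its derivatives, has polynomial growth, the divergence theorem gives

$$
\langle V^tZ\rangle=\langle\operatorname{div}V\rangle+\int V^tn\,d\beta. \tag{2.1}
$$

This use of the divergence theorem follows [7,16].

**Lemma 2.1.** *For every $x$,*

1. *$\|g\|\le S$, and $g^t\theta\ge S\operatorname{dist}(\theta,\partial P)\ge0$ for $\theta\in P$;*
2. *$\operatorname{tr}\Sigma+g^t\delta=p$ and $\|\delta\|\le\|x\|+\sqrt p$;*
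3. *$\operatorname{Var}U\le2p$ and $T/(2p+T)\le\sigma\le1$.*

**Proof.** Constant fields in (2.1) give $g=\int n\,d\beta$. Since $n^t\theta\ge\operatorname{dist}(\theta,\partial P)$, part 1 follows.

Let $W=\xi^tZ$. As $\xi^tn(\xi)=0$ on $\partial P$, the field $F(\xi)\xi$ gives

$$
\langle W\rangle=p,\qquad \operatorname{Cov}(F,W)=\langle\xi^t\nabla F\rangle.
$$

The first equation is the identity in part 2. It implies $\|\delta(0)\|^2\le p$, and the growth bound follows because $\delta$ is 1-Lipschitz.

The second equation yields $\operatorname{Cov}(\delta^t\xi,W)=T$ and $\operatorname{Var}W=p+T+\operatorname{tr}\Sigma$. Since $U=W-\delta^tZ$,

$$
\operatorname{Var}U=p+\operatorname{tr}\Sigma-T(1-\sigma)\le2p.
$$

Finally, Schwarz's inequality gives $T^2\le T\sigma(2p+T)$. □

Call a function on $[0,\infty)$ *regular* if it is bounded, Lipschitz and piecewise $C^1$. For $\lambda>-1$, let $\tilde E$ denote expectation under the tilted sampling density proportional to $e^{-\lambda T(x)/2}\phi(x-\theta)$.

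**Lemma 2.2.** *Let $\theta\in P$ and let $F=F(T)$ be regular. Then*

$$
E[F\,\theta^t\delta]=E[(T-p)F-2T\sigma F'], \tag{2.2}
$$

$$
E[F\|\theta\|^2+2F'\,\theta^t\Sigma\delta]\le E[F\,\theta^t\delta]\quad\text{if }F\ge0. \tag{2.3}
$$

*Moreover, $\inf_xT(x)=0$ and $ET^{-j}<\infty$ for $0<j<p/2$. If $p\ge3$, (2.2) also holds with $F/T$ in place of $F$.*

**Proof.** Apply Stein's identity [14] to $F\delta$ and to $F\theta$. The relations $\delta^tx=T-p+\operatorname{tr}\Sigma$ and $\theta^tx\le\theta^t\delta$ then give (2.2) and (2.3).

For $F=(T+\epsilon)^{-j}$, (2.2) implies

$$
E\big[(T+\epsilon)^{-j}(p-2j-T-\|\theta\|\sqrt T)\big]\le0.
$$

The second factor exceeds a positive constant for small $T$. Away from zero, the first factor is bounded uniformly in $\epsilon$. Letting $\epsilon\downarrow0$ gives $ET^{-j}<\infty$. Dominated convergence applied to $F/(T+\epsilon)$ now extends (2.2).

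At $\theta=0$ and $\lambda>0$, the choice $F=e^{-\lambda T/2}$ gives

$$
p=\tilde E[T(1+\lambda\sigma)]. \tag{2.4}
$$

With $t_0=\inf T$, this implies $p\ge\lambda t_0^2/(2p+t_0)$ for all $\lambda>0$. Hence $t_0=0$. □

**Remark 2.1.** Taking $F=1$ and, for $p\ge3$, $F=1/T$ in (2.2), we obtain

$$
R(\theta,\delta^{\rm GB})=p-E[\theta^tg]\le p,\qquad
R(\theta,\delta^{\rm SH})-R(\theta,\delta^{\rm GB})=E\Big[\frac{a(a-2p+4\sigma)}T\Big]. \tag{2.5}
$$

The first relation is Hartigan's bound. The second gives the risk inequality of [16, Theorem 3.1] on every cone satisfying (P).

## 3. Dominance and minimaxity

In this section $p\ge3$ and $v$ satisfies (1.1). For $\xi\in P$, the ball of radius $d$ about $\xi+v$ lies in $P$, so $\|\xi+v\|\ge d$. The area of $\partial P$ within a ball of radius $t$ about the origin is $O(t^{p-1})$. The boundary part of $\pi_v$ is therefore finite, and the marginal

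$$
m_v(x)=\int\phi(\xi-x)\,\pi_v(d\xi)
$$

is bounded. Put $h=m_v/m$, so that $\delta^v=\delta+\nabla h/h$, and define

$$
Lh=\Delta h+g^t\nabla h,\qquad f(\xi)=\|\xi+v\|^{2-p},\qquad H=f(\xi)+(x-\xi)^t\nabla f(\xi).
$$

**Lemma 3.1.** *We have $h=\langle H\rangle$, $\nabla h=\langle\nabla f\rangle+\langle HY\rangle$ and*

$$
Lh=g^t\langle\nabla f\rangle+2\langle Y^t\nabla f\rangle+\operatorname{Cov}(H,U). \tag{3.1}
$$

**Proof.** The function $f$ is harmonic on $P$, and $-n^t\nabla f$ is the boundary density in (1.2). Thus (2.1) with $V=-\nabla f$ gives $h=\langle H\rangle$.

The rule $\nabla_x\langle F\rangle=\langle\nabla_xF\rangle+\langle FY\rangle$ gives the formula for $\nabla h$. A second application gives

$$
\Delta h=2\langle Y^t\nabla f\rangle+\operatorname{Cov}(H,\|Y\|^2).
$$

Since $U=\|Y\|^2+g^tY$, (3.1) follows. □

**Lemma 3.2.** *For every $x\in\mathbb R^p$, $2h\,Lh<\|\nabla h\|^2$.*

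**Proof.** Fix $x$, and set

$$
r=\|\delta+v\|\ge d,\qquad e=(\delta+v)/r,\qquad Q=p\,ee^t-I_p.
$$

Then $\operatorname{tr}Q=0$, $\operatorname{tr}Q^2=p(p-1)$ and $-I_p\preceq Q\preceq pI_p$.

The assertion is unchanged if $f$, and hence $h$, is multiplied by a positive constant. We use the constant $r^p/(p-2)$, with $r$ frozen at the chosen $x$. Writing $\rho=\|\xi+v\|$ and $u=(\xi+v)/\rho$, we then have

$$
\nabla f=-(r/\rho)^p(\xi+v),\qquad \nabla^2f=(r/\rho)^p(p\,uu^t-I_p).
$$

The derivative of $\nabla^2f$ in any unit direction has operator norm at most $p^2r^p\rho^{-p-1}$.

Put $\omega=\exp\{(p+1)\|Y\|/d\}$. On the segment from $\delta$ to $\xi$, both $r/\rho$ and $\rho/r$ are at most $1+\|Y\|/d$. Hence

$$
\|\nabla^2f(\xi)-Q\|\le\frac{p^2\omega\|Y\|}d,\qquad
\|\nabla f(\xi)+re-QY\|\le\frac{p^2\omega\|Y\|^2}{2d}. \tag{3.2}
$$

Weighting the law of $\|G\|$ by $\|G\|^{2j}$ gives the $\chi_{p+2j}$ distribution, and Gaussian concentration gives $Ee^{t\chi_k}\le e^{t\sqrt k+t^2/2}$ for $t\ge0$. By (F2) and (1.1), it follows that $\langle\omega^2\|Y\|^{2j}\rangle\le1.02\,E\|G\|^{2j}$ for $j=0,1,2$. Thus

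$$
\langle\omega^2\rangle^{1/2}\le1.01,\qquad
\langle\omega^2\|Y\|^2\rangle^{1/2}\le1.01\sqrt p,\qquad
\langle\omega^2\|Y\|^4\rangle^{1/2}\le1.4p. \tag{3.3}
$$

We now bound the terms of (3.1). Lemma 2.1, (3.2) and (3.3) give

$$
g^t\langle\nabla f\rangle\le-dS\langle\omega^{-1}\rangle\le-0.99\,dS,\qquad
2\langle Y^t\nabla f\rangle\le2\operatorname{tr}(Q\Sigma)+1.4p^{7/2}/d.
$$

Let $q=Z^tQZ$. Since $\nabla_\xi(H+q/2)=(Q-\nabla^2f)Z$ and $\langle\|QZ\|^2\rangle=\operatorname{tr}(Q^2\Sigma)+\|Qg\|^2$, (F1) gives

$$
\operatorname{sd}(H+q/2)\le1.4p^3(1+S)/d,\qquad \operatorname{sd}(q)\le2p(1+S). \tag{3.4}
$$

Using $\operatorname{sd}(U)\le\sqrt{2p}$ and (1.1), we arrive at

$$
Lh\le-0.99\,dS+J+0.04p(1+S),\qquad J=2\operatorname{tr}(Q\Sigma)-\tfrac12\operatorname{Cov}(q,U). \tag{3.5}
$$

*Case 1: $S\ge0.01$.* From $\operatorname{tr}(Q\Sigma)\le p$ and (3.4), we have $J\le2p+\sqrt2\,p^{3/2}(1+S)$. Therefore

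$$
J+0.04p(1+S)\le2.6p^{3/2}(1+S)\le263p^{3/2}S.
$$

Since $d\ge300p^{3/2}$, (3.5) gives $Lh<0$, which suffices.

*Case 2: $S<0.01$.* By (F3), $mS\ge\sqrt{2/\pi}\min(m,1-m)$. This forces $m>1/2$ and

$$
\eta:=\sqrt{(1-m)/m}\le1.12\sqrt S.
$$

The posterior law of $Z$ is that of $G$ conditioned on an event of probability $m$. By Schwarz's inequality,

$$
|\langle\Psi(Z)\rangle|\le\eta\{E\Psi(G)^2\}^{1/2}\quad\text{whenever }E\Psi(G)=0.
$$

Put $w=\|Z\|^2-p$. Under the standard normal law, $q$, $w$ and $qw$ have mean zero. Their second moments are, respectively,

$$
2p(p-1),\qquad 2p,\qquad 2p(p-1)(2p+24)\le16p^3.
$$

Furthermore,

$$
\operatorname{tr}(Q\Sigma)=\langle q\rangle-g^tQg,\qquad
\operatorname{Cov}(q,U)=\langle qw\rangle-\langle q\rangle\langle w\rangle-\operatorname{Cov}(q,g^tZ).
$$

It follows that

$$
J\le2\sqrt2\,p\eta+2S^2+2p^{3/2}\eta+p^{3/2}\eta^2+p(1+S)S\le5p^{3/2}\sqrt S.
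$$

Substituting in (3.5) and maximizing the resulting quadratic in $\sqrt S$, we get

$$
Lh\le\frac{25p^3}{3.96\,d}+0.041p\le0.08p.
$$

On the other hand, Lemma 3.1, (3.2)–(3.4) and $r\ge d$ give

$$
h\le\frac{r^2\langle\omega\rangle}{p-2}+r\langle\omega\|Z\|\rangle\le\frac{1.02\,r^2}{p-2},
$$

$$
\|\nabla h\|\ge r-\frac{0.7p^3}d-\operatorname{sd}(H)\ge r-2p\ge0.99\,r.
$$

Consequently $\|\nabla h\|^2/h\ge0.96(p-2)>0.16p\ge2Lh$. □

**Theorem 3.1.** *Assume* (P), *$p\ge3$ and* (1.1). *Then*

$$
R(\theta,\delta^v)<R(\theta,\delta^{\rm GB})\le p\quad\text{for all }\theta\in P,
$$

*and $\delta^v$ is minimax.*

**Proof.** The estimator $\delta^v$ is the gradient of the convex function $\log(m_v/\phi)$, which has at most quadratic growth. Hence $\delta^v$ has at most linear growth, and $\partial\delta^v_i/\partial x_i\ge0$. Stein's identity therefore applies with all terms finite, and gives

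$$
R(\theta,\delta^v)-R(\theta,\delta^{\rm GB})=E\Big[\frac{2h\,Lh-\|\nabla h\|^2}{h^2}\Big].
$$

This is negative by Lemma 3.2, and $R(\theta,\delta^{\rm GB})\le p$ by (2.5).

Finally, $P$ contains a *simplicial* cone, that is, one defined by $p$ linearly independent inequalities. The minimax risk on such a cone is $p$ by [16, Theorem 2.1], so the minimax risk on $P$ is also $p$. □

## 4. Admissibility

The following criterion is of the type due to Brown [3]. We include a direct proof, which allows for the restricted parameter space and the singular part of the prior. It combines Blyth's method, logarithmic cutoffs as in Brown and Hwang [4], and the symmetrization of Eaton [5].

**Lemma 4.1.** *Let $\pi$ be a nonzero measure on $P$ with $\pi\{\|\xi\|\le t\}\le C(1+t)^2$ for all $t\ge0$. If its posterior mean $\delta^\pi$ has bounded risk on $P$, then $\delta^\pi$ is admissible.*

**Proof.** Let $\chi_j(\xi)=\{1-j^{-1}\log(1+\|\xi\|)\}_+$. For large $j$, let $B_j$ be the excess Bayes risk of $\delta^\pi$ over the Bayes estimator for the finite prior $\chi_j^2\pi$. Let $m_\pi$ be the marginal of $\pi$, and let the subscript $\pi$ also indicate posterior moments. Then

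$$
B_j=\int\frac{\|\operatorname{Cov}_\pi(\chi_j^2,\xi)\|^2}{E_\pi\chi_j^2}\,m_\pi\,dx.
$$

For independent posterior draws $\xi,\xi'$, the covariance equals $\frac12E_\pi[\{\chi_j^2(\xi)-\chi_j^2(\xi')\}(\xi-\xi')]$. Schwarz's inequality yields

$$
B_j\le\int E_\pi\big[\{\chi_j(\xi)-\chi_j(\xi')\}^2\|\xi-\xi'\|^2\big]m_\pi\,dx.
$$

At the cost of a factor two, restrict to the event $\|\xi'-x\|\le t:=\|\xi-x\|$. There $\|\xi-\xi'\|\le2t$ and

$$
|\chi_j(\xi)-\chi_j(\xi')|\le\frac{2t(1+2t)}{j(1+\|\xi\|)}\,1\{\|\xi\|\le e^j+2t\}.
$$

Thus

$$
B_j\le\frac{32}{j^2}E\Big[\|G\|^4(1+2\|G\|)^2\int_{\|\xi\|\le e^j+2\|G\|}\frac{\pi(d\xi)}{(1+\|\xi\|)^2}\Big]=O(1/j),
$$

because the inner integral is $O(j+\log(1+\|G\|))$.

Suppose that the risk of $\delta'$ nowhere exceeds that of $\delta^\pi$ on $P$. Comparing $\delta^\pi$ with $(\delta'+\delta^\pi)/2$ gives

$$
\tfrac14\int E_\theta\|\delta'-\delta^\pi\|^2\,\chi_j^2(\theta)\,\pi(d\theta)\le B_j.
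$$

Since $\chi_j\uparrow1$, we conclude that $\delta'=\delta^\pi$ almost everywhere. □

**Theorem 4.1.** *Assume* (P), *$p\ge3$ and* (1.1). *Then $\delta^v$ is admissible. It is therefore an admissible minimax estimator dominating $\delta^{\rm GB}$.*

**Proof.** The absolutely continuous part of $\pi_v$ gives mass $O((1+t)^2)$ to the ball of radius $t$, and the boundary part is finite. The risk is bounded by Theorem 3.1, so Lemma 4.1 applies. □

**Remark 4.1.** For $p\le2$, Lemma 4.1 applies to the uniform prior itself. Under (P), $\delta^{\rm GB}$ is thus admissible exactly when $p\le2$, as Brown's theory predicts. Theorem 4.1 covers every dimension in which an improvement is possible.

## 5. Positive-part estimators

Let $p\ge3$ and $a>0$, and put $u=a-T$ and $b=p-a$. The estimators $\delta^{\rm SH}$ and $\delta^{\rm PP}$ differ only on $\{u>0\}$, which has positive probability by Lemma 2.2. Direct expansion, followed by (2.2), gives two expressions for $D(\theta)=R(\theta,\delta^{\rm SH})-R(\theta,\delta^{\rm PP})$:

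$$
D(\theta)=E\Big[\frac{u(u+2\theta^t\delta)}T;\ u>0\Big]
=E\Big[\frac{b^2-(u+b)^2+4a\sigma}T;\ u>0\Big]. \tag{5.1}
$$

### 5.1. Dominance

Neither integrand in (5.1) is nonnegative in general. We correct the second by subtracting a quantity whose expectation is nonnegative on $P$.

**Lemma 5.1.** *Let $\psi=\psi(u)\ge0$ vanish for $u\le0$, and suppose that $T\mapsto\sqrt{\psi(a-T)}$ is regular. Then $D(\theta)\ge E[\Psi/T;\ u>0]$ for $\theta\in P$, where*

$$
\Psi=b^2+(u+b)(\psi-u-b)+\sigma\{4(u-\psi)+TW\},\qquad
W=4-2\psi'-\frac Tp\,\frac{\psi'^2}\psi,
$$

*and $\psi'^2/\psi$ is read as zero where $\psi=0$.*

**Proof.** Put $\Gamma(T)=\sqrt{\psi(a-T)/p}$ and $\Lambda=\Gamma\,(p-T)/T$. Using (2.3) with $F=\Gamma^2$, together with $\Sigma^2\preceq\Sigma$, we obtain

$$
\begin{aligned}
0&\le E\|\Gamma\theta+\Lambda\delta+2\Gamma'\Sigma\delta\|^2\\
&\le E\big[(\Gamma^2+2\Gamma\Lambda)\theta^t\delta+T\{\Lambda^2+4\sigma(\Lambda\Gamma'+\Gamma'^2)\}\big].
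\end{aligned}
$$

Apply (2.2) to $\Gamma^2+2\Gamma\Lambda=\Gamma^2(2p-T)/T$. The last expectation becomes

$$
E\Big[-\frac{p\Gamma^2(p-T)}T+\sigma\Big(\frac{4p\Gamma^2}T-4p\Gamma\Gamma'+4T\Gamma'^2\Big)\Big].
$$

In terms of $\psi$, we have shown that

$$
0\le E\Big[\frac1T\Big\{-(u+b)\psi+\sigma\Big(4\psi+2T\psi'+\frac{T^2\psi'^2}{p\psi}\Big)\Big\};\ u>0\Big].
$$

Subtracting this from (5.1) proves the lemma. □

**Theorem 5.1.** *Assume* (P) *and either*

1. *$p\ge3$ and $a\ge p+1/2$, or*
2. *$p\ge40$ and $a\ge p-2$.*

*Then $R(\theta,\delta^{\rm PP})<R(\theta,\delta^{\rm SH})$ for every $\theta\in P$.*

**Proof.** It suffices to choose $\psi$ so that $\Psi>0$ whenever $u>0$.

*Case 1: $b\le-1/2$.* Write $t=u+b=p-T$, and take

$$
\psi=\tfrac12(t+\tfrac12)_+^2\quad(t\le\tfrac12),\qquad \psi=t\quad(t\ge\tfrac12).
$$

For $u>0$ we have $t\le\psi\le u$, $\psi'\le1$ and $\psi'^2/\psi\le2$.

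If $t\ge0$, then $T\le p$, so $W\ge0$. Also $b^2+t(\psi-t)\ge b^2>0$.

If $-1/2<t<0$, then $\psi'\le1/2$ and $T/p\le7/6$, so $W>0$. If $t\le-1/2$, then $W=4$. In both cases $u=|b|-|t|$, and

$$
b^2+t(\psi-t)\ge u(|b|+|t|)-|t|u>0.
$$

Hence $\Psi>0$.

*Case 2: $p\ge40$ and $-1/2<b\le2$.* For $u>0$ take $\psi=3u^2/\{2(u+2)\}$. With $w=2/(u+2)$,

$$
\psi'=\tfrac32(1-w^2),\qquad \psi'^2/\psi=\tfrac34w(1+w)^2\le3.
$$

Since $T/p\le81/80$,

$$
W\ge1-\tfrac34w(1-w)^2-\tfrac3{80}\ge0.85.
$$

The terms of $\Psi$ not involving $\sigma$ equal $u(\psi-u)+b(\psi-2u)$, which decreases in $b$. Evaluating them at $b=2$ gives

$$
\Psi\ge\tfrac12u(u-8)+\sigma B,\qquad B=\frac{2u(4-u)}{u+2}+0.85\,T.
$$

We have $T\ge p-2-u\ge38-u$. For $u\le8$, Lemma 2.1 therefore gives $\sigma\ge(38-u)/(118-u)$. There are three ranges.

* If $u\le4$, then $B\ge28.9$ and $\sigma\ge0.298$, so $\Psi\ge-8+8.6>0$.
* If $u=4+s$ with $0\le s\le4$, then $B\ge28.9-2.45s$ and $\sigma\ge0.298-0.007s$. Hence $\Psi\ge s^2/2-0.94s+0.6>0$.
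* If $u>8$, the claim is clear when $B\ge0$. Otherwise $B\ge40.3-2.85u$ forces $u>14$. Then $\sigma\le1$ and $B\ge-2u$ give $\Psi\ge3u-2u>0$. □

### 5.2. A counterexample

On the event that $\|\delta\|$ is unusually small, $\delta$ can tend to point away from $\theta$. The next lemma, proved in Appendix A, expresses this through the tilted law.

**Lemma 5.2.** *For every sufficiently small $\lambda>0$, there are $k\ge5$, a simplicial cone $K\subset\mathbb R^k$ and $\theta\in K$ such that, for the estimation problem on $K$,*

$$
\tilde E[\theta^t\delta]<0,\qquad \frac k{1+2\lambda}<\tilde ET<k.
$$

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there are a dimension $p$, a simplicial cone $P\subset\mathbb R^p$, a constant $a\in((1-\varepsilon)p,p-2)$ and $\theta\in P$ such that*

$$
R(\theta,\delta^{\rm PP})>R(\theta,\delta^{\rm SH}).
$$

**Proof.** Apply Lemma 5.2 with $\lambda<\varepsilon/2$. Denote the resulting point by $\theta_0$ and its two tilted means by $-2\kappa<0$ and $t_0$. Put

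$$
P=K^M,\qquad p=Mk,\qquad \theta=(\theta_0,\dots,\theta_0),\qquad a=Mt_0.
$$

The cone $P$ is simplicial, and $(1-\varepsilon)p<a<p-2$ for large $M$.

We use Cramér's change of measure. Under the tilted law, $T$ and $y=\theta^t\delta$ are sums of $M$ independent, identically distributed terms, with exponential moments near zero. Their means are $a$ and $-2\kappa M$. By (5.1), $D(\theta)$ is a positive multiple of

$$
\tilde E\Big[e^{-\lambda u/2}\,\frac{u(u+2y)}T;\ u>0\Big]. \tag{5.2}
$$

The integrand can be positive only if $u>\kappa M$ or $y>-\kappa M$. Its absolute value is at most $e^{-\lambda u/2}a(a+2|y|)/T_1$, where $T_1$ is the first summand of $T$. We have $\tilde ET_1^{-2}<\infty$ by Lemma 2.2, and $\tilde Ey^4=O(M^4)$. The event $\{y>-\kappa M\}$ has exponentially small tilted probability. By Hölder's inequality, the positive part of the integrand therefore contributes $O(e^{-cM})$ for some $c>0$.

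By the central limit theorem, the tilted probability of $\{1\le u\le\sqrt M,\ y\le-\kappa M\}$ has a positive limit. For large $M$, the integrand on this event is at most $-(\kappa/t_0)e^{-\lambda\sqrt M/2}$. Hence (5.2) is negative for all large $M$. □

**Remark 5.1.** The counterexample satisfies all the assumptions of [16, Theorem 3.1]. Its dimension can be taken arbitrarily large. Thus the condition $a\ge p-2$ in Theorem 5.1 cannot be replaced by $a\ge(1-\varepsilon)p$ for any fixed $\varepsilon>0$.

**Remark 5.2.** For the positive orthant and the simple order, the conjecture holds for all $p\ge3$ and $a>0$ by the classical argument. These cones are orthogonal sums $\mathcal L\oplus P_0$, where $\mathcal L$ is a subspace and any two elements of $P_0$ have nonnegative inner product. For the simple order, this is Chebyshev's sum inequality. Then $\theta^t\delta\ge\theta_{\mathcal L}^tX_{\mathcal L}$, and the right side has nonnegative conditional mean given $\|X_{\mathcal L}\|$ and $X_{\mathcal L^\perp}$. These two variables determine $T$, so the first expression in (5.1) is positive.

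## Appendix A. Proofs

Let $\Phi$ be the univariate standard normal distribution function, and put $\gamma=\phi/\Phi$. The function $\gamma$ is positive and strictly decreasing, with $\gamma(t)\le1+|t|$.

### A.1. A three-dimensional cone

**Lemma A.1.** *There is a simplicial cone $K_0\subset\mathbb R^3$ such that, at $\theta=0$ and for all sufficiently small $\lambda>0$, the vectors $\tilde E\delta$ and $\tilde E[\Sigma\delta]$ are linearly independent.*

**Proof.** Integration by parts gives $\lambda\tilde E[\Sigma\delta]=-\tilde EX=\tilde Eg-\tilde E\delta$. Take

$$
K_0=\{\xi:\ \xi_1\ge0,\ |\xi_3|\le\epsilon\xi_2\}.
$$

It suffices to show that the ratios $\varrho_j(\lambda)=\tilde Eg_j/\tilde E\delta_j$, $j=1,2$, differ for small $\lambda>0$. Their denominators are positive, and they are analytic on $(-1,\infty)$ because $T\le(\|x\|+\sqrt3)^2$. It is therefore enough to find $\epsilon>0$ and a single $\lambda_0>-1$ at which they differ.

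As $\epsilon\downarrow0$, $\delta(x)$ converges to $(d_1(x_1),d_2(x_2),0)$, where $d_j$ is the posterior mean for the prior $s^{j-1}ds$ on $(0,\infty)$. Explicitly,

$$
d_1(t)=t+\gamma(t),\qquad d_2(t)=t+1/d_1(t).
$$

By dominated convergence, $\varrho_j(\lambda)$ tends to

$$
\bar\varrho_j(\lambda)=\frac{\int(d_j-t)w_j\,dt}{\int d_jw_j\,dt},\qquad
w_j=e^{(d_j^2-t^2)/2}\,e^{-(1+\lambda)d_j^2/2}.
$$

Now let $\lambda\downarrow-1$. The functions $d_j$ are bounded for $t\le0$, and $d_j^2-t^2$ is bounded for $t\ge0$. Both denominators are therefore of exact order $(1+\lambda)^{-1}$. The numerators increase to

$$
\int(d_j-t)e^{(d_j^2-t^2)/2}\,dt.
$$

This integral is finite for $j=1$. It is infinite for $j=2$, since $d_2(t)-t\sim1/t$ as $t\to\infty$. Thus $\bar\varrho_1(\lambda_0)\ne\bar\varrho_2(\lambda_0)$ for some $\lambda_0>-1$, and any sufficiently small $\epsilon$ will do. □

### A.2. Proof of Lemma 5.2

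Fix $\lambda>0$ as in Lemma A.1. For a number $\nu>0$ to be chosen, there is $w\in\mathbb R^3$ such that, on $K_0$ at $\theta=0$,

$$
w^t\tilde E\delta=1,\qquad w^t\tilde E[\Sigma\delta]=-\nu.
$$

For $\xi=(\xi_1,\dots,\xi_N)\in(\mathbb R^3)^N$, put $\ell(\xi)=N^{-1}\sum_iw^t\xi_i$ and

$$
K_N=\{(\xi,\zeta):\ \xi\in K_0^N,\ \zeta+\ell(\xi)\ge0\}.
$$

The constraint matrix is block triangular and nonsingular, so $K_N$ is simplicial. It contains $e=(0,\dots,0,1)^t$.

Write the observation as $(x_1,\dots,x_N,z)$. Let $\langle\cdot\rangle_0$, $\delta^0=(\delta^0_1,\dots,\delta^0_N)$, $\Sigma_i$ and $T^0=\|\delta^0\|^2$ refer to the product posterior on $K_0^N$. For $0\le s\le1$, let $\langle\cdot\rangle_s$ refer to that posterior reweighted by $\Phi(z+\ell)^s$. Integrating out $\zeta$ shows that the posterior mean on $K_N$ is $(\delta^0+\eta,\delta_*)$, where

$$
\eta=\frac{\langle(\xi-\delta^0)\Phi(z+\ell)\rangle_0}{\langle\Phi(z+\ell)\rangle_0},\qquad
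\delta_*=z+\frac{\langle\phi(z+\ell)\rangle_0}{\langle\Phi(z+\ell)\rangle_0}=z+\langle\gamma(z+\ell)\rangle_1.
$$

At $\theta=0$, $\tilde E\delta_*$ is a positive multiple of

$$
I_N=E^*\big[\delta_*e^{-\lambda(T-T^0)/2}\big],\qquad T-T^0=2\eta^t\delta^0+\|\eta\|^2+\delta_*^2.
$$

Under $E^*$, the $x_i$ are independent with the tilted law for $K_0$, and $z$ is an independent standard normal variable. We compute $\lim I_N$. Constants $C$ below do not depend on $N$.

*Uniform integrability.* Each measure $\langle\cdot\rangle_s$ satisfies (F1), and $d\langle\xi\rangle_s/ds=\operatorname{Cov}_s(\xi,\log\Phi(z+\ell))$. Hence

$$
\Big\|\frac d{ds}\langle\xi\rangle_s\Big\|
\le\frac{\|w\|}{\sqrt N}\langle\gamma(z+\ell)^2\rangle_s^{1/2}
\le\frac{\|w\|}{\sqrt N}\langle\gamma(z+\ell)^2\rangle_0^{1/2}.
$$

The last step holds because $\gamma^2$ decreases and $\Phi^s$ increases.

Put $V=1+|z|+\sqrt{T^0/N}$. Since $|\langle\ell\rangle_0|\le\|w\|\sqrt{T^0/N}$ and $\operatorname{Var}_0\ell\le\|w\|^2/N$, we obtain

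$$
\|\eta\|\le CV/\sqrt N,\qquad |\delta_*|\le CV,\qquad T-T^0\ge-CV\sqrt{T^0/N}. \tag{A.1}
$$

The square of the integrand of $I_N$ is thus at most $C\exp(z^2/4+CT^0/N)$. This has bounded expectation for large $N$, because $T^0$ is a sum of $N$ independent copies of a variable with an exponential moment. The integrands are therefore uniformly integrable.

*Almost sure convergence.* By the strong law, $T^0/N$ converges and $\bar\ell:=\langle\ell\rangle_0\to1$. By (F2), $\langle(\ell-\bar\ell)^4\rangle_0\le C/N^2$. Together with (A.1), these facts give

$$
\|\eta\|\to0,\qquad \langle\Phi(z+\ell)\rangle_0\to\Phi(z+1),\qquad \delta_*\to\mu(z):=z+\gamma(z+1).
$$

Taylor's formula and Schwarz's inequality give

$$
\big\langle(\xi-\delta^0)^t\delta^0\,\Phi(z+\ell)\big\rangle_0
=\phi(z+\bar\ell)\,\frac1N\sum_iw^t\Sigma_i\delta_i^0+O\big(\sqrt{T^0}/N\big)
\to-\nu\phi(z+1).
$$

Hence $\eta^t\delta^0\to-\nu\gamma(z+1)$, and

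$$
I_N\to I(\nu)=\int\mu(z)\exp\big\{-\lambda\mu(z)^2/2+\lambda\nu\gamma(z+1)\big\}\phi(z)\,dz.
$$

*The sign of the limit.* The function $\mu(z)=d_1(z+1)-1$ increases from $-1$ to $\infty$. Let $z_0$ be its zero. Divide $I(\nu)$ by $e^{\lambda\nu\gamma(z_0+1)}$ and let $\nu\to\infty$. Because $\gamma$ is strictly decreasing, the integral over $z>z_0$ stays bounded, while the integral over $z<z_0$ tends to $-\infty$. We can therefore fix $\nu$, and then $N\ge2$, so that $I_N<0$.

Take $K=K_N$ and $k=3N+1$. At $\theta=0$ we have $\tilde E[e^t\delta]<0$, and (2.4) gives $k/(1+\lambda)\le\tilde ET<k$. Both tilted means are continuous in $\theta$. The assertions of Lemma 5.2 therefore hold at $\theta=\tau e$ for sufficiently small $\tau>0$. □
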